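# Affine-Invariant Local Recovery of Log-Concave Clusters with Polyhedral Valleys, in Time Polynomial in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of one cluster from a seed point in high dimension. The cluster is a sample from a log-concave distribution with unknown mean and covariance, and it makes up a fixed fraction of the data. A sufficiently sparse valley, running along a fixed number of hyperplanes, separates it from the other points, which are otherwise arbitrary. The width of the valley may be any fixed fraction of the cluster's own standard deviation across it. We prove that such a cluster can be recovered to any fixed accuracy, from most seeds, with sample size and time polynomial in the dimension. For a fixed number of log-concave clusters, with weights bounded below and empty pairwise margins of fixed relative width, we label every point correctly with high probability. The exponents depend on the fixed parameters and are not explicit. For statistical query algorithms, the exponent must grow as the valley narrows. Our main tool is a constant-degree sum-of-squares form of anti-concentration that holds for all log-concave distributions.

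## 1 Introduction

A local clustering method receives a seed point and returns the cluster containing it. Its guarantee should depend only on that cluster and its immediate surroundings.

Green, Balakrishnan and Tibshirani [1] gave such a guarantee for Personalized PageRank (PPR) on a neighborhood graph, building on Zhu, Lattanzi and Mirrokni [2]. A Lipschitz image of a convex set is well connected internally, and a low-density valley limits leakage from it. When these two effects are strong enough, PPR recovers the set.

That result meets two obstacles. The first is shape: [1] shows that PPR can fail on two long, thin, parallel rectangles. The second is dimension. For a cluster thickened by $\sigma$, the graph radius in [1] is at most $\sigma/(2d)$. Expected degrees in the cluster are then at most $n(2d)^{-d}$ times the ratio of its largest and smallest densities, so the sample size must be exponential in $d$.

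We show that, for log-concave clusters whose valley has a bounded number of faces, neither obstacle is inherent in the problem. Our algorithm uses semidefinite programming in place of PPR. It first learns the shape of the seed's cluster, although most of the data may be unrelated to that cluster. It then finds the valley in the learned geometry.

## 2 Background and related work

### 2.1 Estimation of density clusters

A density cluster is a connected component of an upper level set of the sampling density [3]. Let $S$ be the set of sample points in a cluster, and let $\widehat C$ be an estimate of it. Following [1], we consider two goals. The first is a small symmetric set difference $\widehat C\triangle S$. The second is consistent recovery, in which $\widehat C$ contains all of $S$ and no point of another cluster.

### 2.2 Related work

Spectral algorithms for log-concave mixtures [4, 5] require means separated by a large multiple of the largest directional standard deviation. Sum-of-squares algorithms [6, 7] improve the multiple and allow outliers, but keep a requirement of this type. Affine-invariant algorithms are known for well-separated Gaussians [8], and for components with large parameter separation whose hypercontractivity and anti-concentration have sum-of-squares proofs [9].

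The closest result on narrow valleys is due to Cao and Vempala [10]. They find a band deleted from one coordinate of a product of identical symmetric log-concave laws, after an unknown affine map. Their running time is polynomial in the inverse mass of the band as well as in $d$. We remove the product and symmetry assumptions, and we allow several faces and a majority of arbitrary points. Our exponent depends on the width of the valley, and Section 5 gives evidence that it must.

Certifiable anti-concentration was introduced in [11, 12]. Ivkov and Kothari [13] used it to estimate covariances, Gaussian ones in particular, among a majority of outliers. Bakshi et al. [14] obtained quasi-polynomial certificates for certain product distributions and $\ell_p$ balls. To our knowledge, no constant-degree certificate for all log-concave distributions has appeared.

Our proofs use the recent resolution of the Kannan–Lovász–Simonovits (KLS) conjecture [15] and Eldan's stochastic localization [16]. We also borrow several other ideas:

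- the moment argument of Kothari and Steinhardt [6], and the outlier filter of [17];
- polynomial trial functions for Dirichlet forms [18], and polynomial approximation under log-concave measures [19];
- the device of choosing a relaxed solution that covers all true ones [11, 12];
- hinge loss minimization after outlier removal [20].

### 2.3 Summary of results

1. Section 3 gives a local bound on the symmetric set difference (Theorem 1). It also gives consistent recovery when all clusters are log-concave and the margins are empty (Theorem 2).
2. Section 4 presents the anti-concentration theorem (Theorem 3) and the resulting estimate of a cluster's shape (Theorem 4).
3. Section 5 gives a statistical query lower bound (Theorem 5).

All proofs are in the appendix.

## 3 Main results

### 3.1 Preliminaries

Let $X$ be a collection of $n$ points in $\mathbb R^d$, $d\ge2$, and let $S\subseteq X$ be the target cluster. Fix $\Lambda\ge1$, an integer $k\ge1$, and $w,\sigma,\delta\in(0,1]$. Our conditions are as follows.

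**(A1) Nearly log-concave cluster.** The points of $S$ are independent draws from a distribution $\mu$, whose density lies between $1/\Lambda$ and $\Lambda$ times a log-concave probability density.

**(A2) Size.** $|S|\ge wn$.

**(A3) Valley.** There are affine functions $\ell_1,\dots,\ell_k$ with $\operatorname{Var}_\mu\ell_j\le1$ such that all but $\eta n$ points $u\in X$ satisfy
$$\max_j\ell_j(u)\le0\ \text{ if }u\in S,\qquad \max_j\ell_j(u)\ge\sigma\ \text{ if }u\notin S.$$

These conditions are invariant under invertible affine maps. The algorithm knows the numerical parameters, but it knows neither $\mu$ nor the $\ell_j$. We work in the real-number model and count a semidefinite program (SDP) of polynomial size as polynomial time.

### 3.2 Cluster recovery in symmetric set difference

**Theorem 1.** *For every $\Lambda,k,w,\sigma,\delta$, there are constants $\eta>0$ and $b$, and a deterministic algorithm running in time $(nd)^b$, with the following property. Let $S$ satisfy (A1). With probability at least $1-d^b/|S|$, for every $X\supseteq S$ satisfying (A2) and (A3), there is a set $S^g\subseteq S$ with $|S^g|\ge(1-\delta)|S|$ such that the output from any seed $v\in S^g$ satisfies*
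$$|\widehat C\triangle S|\le\delta|S|.$$

The points of $X\setminus S$ may be chosen after seeing $S$.

*Remark 1.* Suppose $X$ is sampled from a distribution $\mathbb P$ with density $f$. Let $\mathcal C$ be a convex density cluster with $\lambda\le f\le\Lambda\lambda$ on $\mathcal C$ and $\mathbb P(\mathcal C)\ge2w$. Suppose the $\ell_j$ have variance at most one under $\mathbb P(\cdot\mid\mathcal C)$, and
$$\mathcal C\subseteq\{\max_j\ell_j\le0\},\qquad \mathbb P\big(\{\max_j\ell_j<\sigma\}\setminus\mathcal C\big)\le\eta/2.$$
By Hoeffding's inequality, Theorem 1 then applies to $\mathcal C\cap X$ with high probability, whatever $f$ does elsewhere. In particular, the rectangles of [1] are recovered once the mass between them is below a constant that does not depend on their aspect ratio.

### 3.3 Consistent cluster recovery

As in [1], the stronger conclusion needs a condition on the other clusters. Write $\|\ell\|_\mu^2=\mathbb E_\mu\ell^2$.

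**(A4) Pairwise margins.** $X$ is an independent sample from $\sum_{i=1}^k\pi_i\mu_i$, where $\pi_i\ge w$ and each $\mu_i$ has a log-concave density. For all $i\ne j$, there is an affine function $\ell_{ij}=-\ell_{ji}$ with $\|\ell_{ij}\|_{\mu_i}\le1$ and $\ell_{ij}\ge\sigma$ on the support of $\mu_i$.

Each margin is measured only against the two clusters it separates.

**Theorem 2.** *For every $k,w,\sigma$, there are constants $b,c>0$ and an algorithm running in time $(nd)^b$ that, under (A4), returns the exact partition of $X$ into its $k$ clusters with probability at least $1-d^bn^{-c}$.*

## 4 Analysis overview

### 4.1 Certifying anti-concentration

We regard the $d+1$ coefficients of an affine function $\ell$ as indeterminates. Write $F\preceq G$ if $G-F$ is a sum of squares of polynomials in them. For quadratic forms, this is the usual semidefinite order.

Let $Q$ be a positive definite form and let $D$ be even. Define $\mathcal E_D(Q)$ to be the set of linear functionals $\widetilde{\mathbb E}$ on polynomials of degree at most $D$ such that
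$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}p^2\ge0,\qquad\widetilde{\mathbb E}\big[(1-Q(\ell))p^2\big]\ge0$$
whenever the degrees allow. These *pseudo-expectations* form the feasible set of an SDP of size $d^{O(D)}$. They include evaluation at any $\ell$ with $Q(\ell)\le1$, and they satisfy $\widetilde{\mathbb E}Q^j\le1$ for $2j\le D$. If $Q'\preceq Q$, then $\mathcal E_D(Q)\subseteq\mathcal E_D(Q')$.

**Theorem 3.** *For every $\varepsilon>0$ and $R\ge1$, there are $\tau\in(0,1/R)$, a univariate polynomial $P$, and an even $D\ge2\deg P$ such that:*

*(i) $|P(z)-P(z')|\ge1/2$ whenever $|z|\le\tau$ and $1/R\le|z'|\le R$.*

*(ii) For every dimension, every log-concave density $\mu$, and every $\widetilde{\mathbb E}\in\mathcal E_D(\|\cdot\|_\mu^2)$,*
$$\widetilde{\mathbb E}\ \mathbb E_{x,x'\sim\mu}\big(P(\ell(x))-P(\ell(x'))\big)^2\le\varepsilon,$$
*where $x$ and $x'$ are independent.*

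So $P$ detects a thin slab, yet no pseudo-solution can use $P$ to split a log-concave cluster. The usual proof of anti-concentration examines the marginal in the direction of $\ell$, and a pseudo-solution has no definite direction. We instead decompose $\mu$ into log-concave pieces that do not depend on $\ell$. On average these pieces are narrow but nondegenerate in every direction. An atom of $\ell$ would force some pieces to violate a fourth-moment inequality, and that inequality has a sum-of-squares proof.

### 4.2 Estimating the shape of a cluster

The first stage of the algorithm alternates between removing outliers and splitting off thin slabs. It does not use the valley.

**Theorem 4.** *For every $\Lambda,w,\delta$, there are constants $\kappa>0$ and $b$, and a deterministic algorithm running in time $(nd)^b$, with the following property. Under (A1), with probability at least $1-d^b/|S|$, for every $X\supseteq S$ satisfying (A2), all but $\delta|S|/2$ seeds in $S$ produce the same quadratic form $Q$, and*
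$$\kappa\,Q(\ell)\le\|\ell\|_\mu^2\le Q(\ell)\quad\text{for all affine }\ell.$$

The second stage works in the geometry of $Q$. It seeks a polynomial embedding with small Dirichlet energy, discounting points that lie far out along a pseudo-solution. The Poincaré inequality keeps $S$ together in every such embedding. The valley supplies one embedding that separates $S$ from the rest.

## 5 Negative result

A statistical query of tolerance $t$ returns the mean of a chosen function $\mathbb R^d\to[-1,1]$, up to an adversarial error of at most $t$. We adapt the hidden-direction construction of Diakonikolas, Kane and Stewart [21].

**Theorem 5.** *There is a universal $c>0$ such that, for all small $\sigma$ and all $d\ge d_0(\sigma)$, some family of mixtures satisfying (A4) with $k=2$ and $w=1/2$ has the following property. No algorithm making at most $\exp(d^{1/3})$ queries of tolerance $d^{-c\sigma^{-1/12}}$ can, on every member, output with probability at least $1/2$ a classifier whose error is at most $1/4$ up to relabeling.*

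## 6 Discussion

For nearly log-concave clusters of fixed mass, a sufficiently sparse valley with boundedly many faces is enough for recovery in polynomial time. The result is qualitative. A compactness argument leaves $b$, $\eta$ and $\kappa$ without explicit values, and we do not claim that the algorithm is practical. The Lipschitz images of convex sets treated in [1] are not covered, nor are valleys whose number of faces grows with $d$.

## A Proofs

### A.1 Cited results

**(F1) KLS** [15, Theorem 1.1]. There is a universal $\psi\ge1$ such that $\operatorname{Var}_\mu f\le\psi\,\mathbb E_\mu\langle\Sigma\nabla f,\nabla f\rangle$ for every log-concave $\mu$ with covariance $\Sigma$ and every smooth $f\in L^2(\mu)$.

**(F2) Nussbaum's theorem** [22, Chapter 14]. Let $\mathcal M$ be a linear functional on $\mathbb R[z_1,\dots,z_r]$ with $\mathcal M(1)=1$, $\mathcal M(p^2)\ge0$, and $\mathcal M(z_i^{2j})\le(2j)!K^{2j}$ for all $i,j$. Then $\mathcal M$ is expectation under a unique probability law.

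We use the following consequence. Suppose a polynomial $g$ has $\mathcal M(gp^2)\ge0$ for all polynomials $p$ in a subset $z_I$ of the variables. Then $\mathbb E[g\mid z_I]\ge0$. Indeed, the $z_I$-marginal of the law weighted by $|g|$ has an exponential moment. Polynomials are therefore dense in its $L^2$ space, so $p$ may be replaced by an indicator.

**(F3) Bernstein's theorem** [23]. If $f$ is bounded and continuous on $\mathbb R$ and $a,\zeta>0$, then some polynomial $P$ has $|P(z)-f(z)|\le\zeta e^{a|z|}$ for all $z$.

**(F4) Relative VC bounds** [24]. For an independent sample of size $N$ in $\mathbb R^d$, with probability at least $1-1/N$, the empirical and true masses of every halfspace are each at most twice the other plus $Cd\log N/N$.

### A.2 Moment bounds

The next lemma follows the argument of [6], keeping track of the growth in $j$.

**Lemma 1.** *Let $K=3\sqrt\psi$. For log-concave $\mu$ and $j\ge1$,*
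$$\mathbb E_\mu\ell^{2j}\preceq(2j)!\,K^{2j}\|\ell\|_\mu^{2j}.$$

*Proof.* Put $M_j=\mathbb E_\mu\ell^j$ and $N=M_2$. Define $A_j$ by the formal series $e^{t\ell(x)}/\mathbb E e^{t\ell}=\sum_jA_jt^j/j!$. Then $A_0=1$, and for $j\ge1$,
$$\mathbb EA_j=0,\qquad\nabla A_j=jA_{j-1}\nabla\ell,\qquad \ell^j=\sum_{i=0}^jF_i,\quad F_i=\tbinom jiM_{j-i}A_i.$$
Inequality (F1) says that a quadratic form in $f$ is positive semidefinite. It therefore gives a sum of squares when $f$ depends polynomially on $\ell$. Hence $\mathbb EA_j^2\preceq\psi j^2N\,\mathbb EA_{j-1}^2$, and so $\mathbb EA_j^2\preceq\psi^j(j!)^2N^j$.

We induct on $j$, the case $j=1$ being trivial. Let $j\ge2$. The induction hypothesis and the Cauchy–Schwarz inequality $M_{2i+1}^2\preceq M_{2i}M_{2i+2}$ give $M_l^2\preceq2(l!)^2K^{2l}N^l$ for $l\le j$. Thus $\mathbb EF_i^2\preceq\lambda_i^2N^j$, with $\lambda_i=\sqrt2\,j!K^j3^{-i}$. Since $(\sum F_i)^2\preceq(\sum\lambda_i)\sum F_i^2/\lambda_i$,
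$$M_{2j}\preceq\Big(\sum_i\lambda_i\Big)^2N^j\preceq\tfrac92(j!)^2K^{2j}N^j.$$
Finally, $\binom{2j}j\ge6$. □

### A.3 Proof of Theorem 3

**Lemma 2.** *Let $\mu$ be isotropic, log-concave and compactly supported, and let $t>0$. There is a random log-concave density $\mu_t$ with $\mathbb E\mu_t=\mu$, whose covariance $A_t$ satisfies*
$$\mathbb EA_t\preceq e^{-t}I,\qquad\mathbb EA_t^{-1}\preceq e^{(1+4\psi)t}I.$$

*Proof.* Use Eldan's process [16],
$$d\mu_t(x)=\mu_t(x)\langle\xi,dW_t\rangle,\qquad \xi=A_t^{-1/2}(x-\mathbb E_{\mu_t}x).$$
It is a martingale of log-concave probability densities. Put $U_i=\mathbb E_{\mu_t}[\xi_i\xi\xi^\top]$. Itô's formula gives
$$dA_t=\sum_iA_t^{1/2}U_iA_t^{1/2}\,dW_{t,i}-A_t\,dt.$$
So $A_t^{-1}$ has drift $A_t^{-1/2}(I+\sum_iU_i^2)A_t^{-1/2}$.

For a unit vector $\theta$, let $Z=\mathbb E_{\mu_t}[\langle\theta,\xi\rangle\xi\xi^\top]$. By Cauchy–Schwarz and (F1),
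$$\sum_i|U_i\theta|^2=\|Z\|_F^2=\mathbb E_{\mu_t}\big[\langle\theta,\xi\rangle\,\xi^\top Z\xi\big]\le\operatorname{Var}_{\mu_t}(\xi^\top Z\xi)^{1/2}\le2\sqrt\psi\,\|Z\|_F.$$
Hence $\sum_iU_i^2\preceq4\psi I$. The quadratic forms of $e^tA_t$ and $e^{-(1+4\psi)t}A_t^{-1}$ are thus nonnegative local supermartingales. Taking expectations proves the lemma. □

The proof of the theorem has three steps. We pass from pseudo-expectations of growing degree to true probability laws, rule out an atom in these laws, and construct $P$.

**Step 1: Limit laws.** Consider log-concave densities $\mu^{(n)}$, in any dimensions, and $\widetilde{\mathbb E}_n\in\mathcal E_{D_n}(\|\cdot\|^2_{\mu^{(n)}})$ with $D_n\to\infty$. For a polynomial $F$ on $\mathbb R^3$ and large $n$, put
$$\mathcal M_n(F)=\widetilde{\mathbb E}_n\,\mathbb E_{x,x'\sim\mu^{(n)}}F\big(\operatorname{Var}_{\mu^{(n)}}\ell,\ \ell(x),\ \ell(x')\big).$$
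These functionals are nonnegative on squares. By Lemma 1, they satisfy the growth bound in (F2). Cauchy–Schwarz then bounds all mixed moments. A subsequence therefore converges to the moments of a random vector $(s,T,T')$. Call any law obtained in this way a *limit law*.

Every limit law is symmetric in $T,T'$ and satisfies
$$\mathbb Ee^{|T|/(2K)}\le3,\qquad\mathbb E[(T-T')^2\mid s]=2s.\tag{A.1}$$
The set of limit laws is weakly compact. Indeed, the uniform moment bounds give tightness and convergence of moments, and a diagonal argument gives closedness.

**Step 2: No atom.** We claim that every limit law satisfies
$$\mathbb P(T=0,\ s>0)=0.\tag{A.2}$$

We may assume that each $\mu^{(n)}$ is compactly supported. To arrange this, condition it on a ball and multiply $\ell$ by the square root of that ball's mass. The constraint is preserved, and large enough balls leave the limit unchanged. After an affine change of coordinates, $\mu^{(n)}$ is also isotropic.

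Fix $t,\lambda>0$. Draw a piece $\mu_t^{(n)}$ as in Lemma 2, and draw $x_1,x_2,\dots$ independently from that piece. Let $\Pi$ project onto the eigenvectors of $A_t$ with eigenvalue at least $\lambda$. Consider the following polynomials in $\ell$:
$$s=|\nabla\ell|^2,\qquad s'=|\Pi\nabla\ell|^2,\qquad T_i=\ell(x_i).$$
Each $x_i$ has law $\mu^{(n)}$, and $0\preceq s'\preceq s$. So the argument of Step 1, with Kolmogorov's extension theorem, gives limiting random variables $(s,s',T_1,T_2,\dots)$ along a subsequence. By uniqueness in (F2), the law of $(s,T_1)$ is that of $(s,T)$, whatever $t$ and $\lambda$ are.

Since $I-\Pi\preceq\lambda A_t^{-1}$, Lemma 2 and (F2) give
$$s'\le s,\qquad\mathbb E(s-s')\le\lambda e^{(1+4\psi)t},\qquad\mathbb E(T_1-T_2)^2\le2e^{-t}.\tag{A.3}$$

The joint law is invariant under permutations of the $T_i$. By de Finetti's theorem, given $s$, $s'$ and a random measure $\nu$, the $T_i$ are independent with law $\nu$. Moreover, $\nu$ is a function of $T_3,T_4,\dots$.

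Let $C_4=24K^4$. Before the limit is taken, fix a piece and average each of
$$C_4T_1^2T_2^2-T_1^4\qquad\text{and}\qquad T_1^2-\lambda s'$$
over $x_1,x_2$. The first average is a sum of squares by Lemma 1, applied to the piece. The second is a sum of squares because $A_t\succeq\lambda\Pi$. Both remain so after multiplication by $p(s,s',T_3,\dots,T_r)^2$. Pass to the limit, apply (F2), and let $r\to\infty$ using martingale convergence. Almost surely,
$$\int z^4\,d\nu\le C_4\Big(\int z^2\,d\nu\Big)^2,\qquad\int z^2\,d\nu\ge\lambda s'.$$

On $\{s'>0\}$, Cauchy–Schwarz now gives $\nu(\mathbb R\setminus\{0\})\ge1/C_4$. Therefore
$$\mathbb P(T_1=0,\ s'>0)\le C_4\,\mathbb P(T_1=0,\ T_2\ne0).$$
Combining this with (A.3) and Markov's inequality, for every $a>0$,
$$\mathbb P(T=0,s>0)\le C_4\Big(\mathbb P(0<|T|\le a)+\frac{2e^{-t}}{a^2}\Big)+\mathbb P(0<s\le a)+\frac{\lambda e^{(1+4\psi)t}}a.$$
Let $\lambda\to0$, then $t\to\infty$, then $a\to0$. This proves (A.2).

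**Step 3: The polynomial.** For each $r>0$, the probability $\mathbb P(|T|\le\tau,\ s\ge r)$ tends to zero with $\tau$, uniformly over limit laws. This follows from (A.2), compactness and the portmanteau theorem.

Fix an integer $J$ and put $r_1=1$. Given $r_j$, choose $\tau_j\in(0,1/(2R)]$ so that $\mathbb P(|T|\le2\tau_j,\ s\ge r_j)\le1/J$ for all limit laws. Then put $r_{j+1}=\min(r_j,\tau_j^2/J)$.

Let $f_j$ be the trapezoid function that equals $1$ on $[-\tau_j,\tau_j]$ and vanishes off $[-2\tau_j,2\tau_j]$. Use the choice of $\tau_j$ on $\{s\ge r_j\}$, and (A.1) on $\{s<r_{j+1}\}$, to get
$$\mathbb E(f_j(T)-f_j(T'))^2\le4/J+\mathbb P(r_{j+1}\le s<r_j).$$
The events on the right are disjoint. So $f=J^{-1}\sum_{j\le J}f_j$ satisfies $\mathbb E(f(T)-f(T'))^2\le5/J$. It equals $1$ for $|z|\le\tau:=\min_{j\le J}\tau_j$, and $0$ for $|z|\ge1/R$.

By (F3), choose $P$ with $|P-f|\le\zeta e^{|z|/(4K)}$. Take $J$ large and $\zeta$ small. Then (i) holds, and (A.1) gives $\mathbb E(P(T)-P(T'))^2\le\varepsilon/2$ for all limit laws. If (ii) failed for every $D$, Step 1 would produce a limit law for which this expectation is at least $\varepsilon$. That is a contradiction. □

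### A.4 Sample bounds and the filter

Under (A1), let $\mu_0$ be the log-concave density. Averages of squares under $\mu$ and $\mu_0$ agree within a factor $\Lambda$ in the order $\preceq$. Hence (F1) and Lemma 1 hold for $\mu$, with $\Lambda^3\psi$ and $\Lambda K$ in place of $\psi$ and $K$. Theorem 3 also holds for $\mu$: apply it with $(\varepsilon/\Lambda^2,R\sqrt\Lambda)$ and use $P(z/\sqrt\Lambda)$. From now on, $\psi,K,P$ denote these adjusted objects. Write $\mathbb E_S$ and $\operatorname{Var}_S$ for the empirical mean and variance over $S$.

**Lemma 3.** *Fix $\varepsilon,P,D$ as in Theorem 3, an integer $M$, and $\zeta>0$. There is a constant $b$ such that, with probability at least $1-d^b/|S|$, the following hold.*

- *(E1) $\frac12\|\ell\|_\mu^2\le\mathbb E_S\ell^2\le2\|\ell\|^2_\mu$ for all $\ell$. Also $\widetilde{\mathbb E}\,\mathbb E_S\ell^{2j}\le2(2j)!K^{2j}$ for $j\le M$ and $\widetilde{\mathbb E}\in\mathcal E_{2j}(\|\cdot\|_\mu^2)$.*
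- *(E2) Theorem 3(ii) holds with $2\varepsilon$ in place of $\varepsilon$ when $x,x'$ are drawn uniformly from $S$.*
- *(E3) In any affine coordinates with $\mathbb E_\mu xx^\top\preceq I$, every vector-valued polynomial $p$ of degree at most $M$ and Euclidean coefficient norm at most $d^M$ has $\operatorname{Var}_Sp\le\psi\,\mathbb E_S|\nabla p|^2+\zeta$.*

*Proof.* In isotropic coordinates, monomials of bounded degree have bounded variance, by Lemma 1 and Hölder's inequality. For any constant $a$, Chebyshev's inequality puts all their empirical means within $d^{-a}$ of the true means, except with probability $d^{2a+O(1)}/|S|$.

In these coordinates, $\|\ell\|_\mu^2$ is the sum of the squared coefficients of $\ell$. So every pseudo-moment is at most one in absolute value. The affine map to the coordinates in (E3) also has entries bounded by one. Replacing $\mu$ by the empirical measure thus changes each quantity by at most $d^{O(1)-a}$, where we normalize $\|\ell\|_\mu=1$ in the first claim. Take $a$ large. □

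For weights $\omega\in[0,1]^X$, put
$$\omega(U)=\frac1n\sum_{u\in U}\omega_u,\qquad Q_\omega(\ell)=\frac1n\sum_{u\in X}\omega_u\ell(u)^2.$$
Write $Q_U$ when $\omega$ is the indicator of $U$.

The *$(q,B)$-filter* repeats the following step for as long as possible. It finds $\widetilde{\mathbb E}\in\mathcal E_{2q}(Q_\omega)$ whose scores $s_u=\widetilde{\mathbb E}\ell(u)^{2q}$ satisfy $\frac1n\sum\omega_us_u>B$. It then multiplies each $\omega_u$ by $1-s_u/s_{\max}$, where $s_{\max}$ is the largest score of a point with positive weight. It aborts if $Q_\omega$ becomes singular.

Each step deletes a point, so there are at most $n$ steps. At termination,
$$\frac1n\sum_u\omega_u\ell(u)^{2q}\le B\,Q_\omega(\ell)^q\quad\text{for all }\ell.\tag{A.4}$$

**Lemma 4.** *Let $q\ge2$ and $0<\beta\le1/2$. Suppose $Q_U$ is nonsingular and $\frac1n\sum_{u\in U}\widetilde{\mathbb E}\ell(u)^{2q}\le H$ on $\mathcal E_{2q}(Q_U)$. Put $B=2^qH/\beta$ and*
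$$\mathcal L(\omega)=\frac1n\sum_{u\in U}(1-\omega_u)+2\beta\,\omega(X\setminus U).$$
*If $\mathcal L(\omega)\le(2^qH)^{-1/(q-1)}$, then $Q_\omega\succeq Q_U/2$, and the $(q,B)$-filter never increases $\mathcal L$.*

*Proof.* By Hölder's inequality,
$$\frac1n\sum_{u\in U}(1-\omega_u)\ell(u)^2\le\mathcal L^{1-1/q}H^{1/q}Q_U(\ell)\le Q_U(\ell)/2.$$
This gives the first claim. It follows that $U$ contributes at most $2^qH=\beta B$ to the total score. So a step removes from $U$ at most $\beta/(1-\beta)\le2\beta$ times the weight that it removes elsewhere. □

### A.5 Proof of Theorem 4

Set
$$H=48K^4(2/w)^2,\qquad\beta=\tfrac1{12}\min(1/H,\delta w),\qquad B=4H/\beta,$$
$$V_0=\frac w{16B},\qquad R=V_0^{-1/2},\qquad r=\frac w8\sqrt{V_0/2},\qquad\varepsilon=\frac{\beta V_0r^2}{16}.$$
Take $\tau,P,D$ from Theorem 3. Starting from $\omega\equiv1$, the algorithm repeats the following.

1. Run the $(2,B)$-filter, and put $Q=(4/w)Q_\omega$.
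2. For $\widetilde{\mathbb E}\in\mathcal E_D(Q)$, let $\rho(u,u')^2=\widetilde{\mathbb E}(P(\ell(u))-P(\ell(u')))^2$. Maximize
$$V=n^{-2}\sum_{u,u'}\omega_u\omega_{u'}\min\{1,\rho(u,u')^2\}.$$
If $V<V_0$, return $Q$.
3. Call $u\in X$ a *core point* if its closed $\rho$-ball of radius $r$ contains at least $wn/2$ points of $X$. Link core points within distance $r$. Restrict $\omega$ to the component of the seed, or abort if the seed is not a core point.

The objective is concave and piecewise linear, so item 2 is an SDP. The seed is used only in item 3. Note that $\rho$ is a distance between vectors in a Euclidean space.

**Step 1: There are few rounds.** Suppose a component has two points at distance at least $4rN$. A path between them has, for each $j=0,\dots,N$, a point whose distance from the start lies in $[4rj,4rj+r]$. The $r$-balls around these points are disjoint, so $N+1\le2/w$. Hence every component $U$ has diameter at most $8r/w$, and
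$$V\le V_0/2+2\,\omega(X\setminus U).$$
Each restriction therefore removes weight at least $V_0/4$. There are at most $4/V_0$ restrictions.

**Step 2: The cluster stays together.** Assume (E1) and (E2). Then $Q_S\succeq(w/2)\|\cdot\|_\mu^2$, so Lemma 4 applies with $U=S$, $q=2$ and our $H$. Initially $\mathcal L\le2\beta$. As long as $\mathcal L\le3\beta\le1/(4H)$, the filter does not increase $\mathcal L$, and $\|\cdot\|_\mu^2\preceq Q$.

By (E2), the mean squared $\rho$-distance of $S$ from its centroid is then at most $\varepsilon$. So all but a fraction $4\varepsilon/r^2=\beta V_0/4$ of $S$ lies within $r/2$ of the centroid. These points are core points, and they lie in one component.

Consider the run that always selects this component. Its restrictions increase $\mathcal L$ by at most $\beta$ in total, so $\mathcal L\le3\beta$ throughout. All but $\beta|S|\le\delta|S|/2$ seeds in $S$ follow this run.

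**Step 3: The final form fits the cluster.** Suppose that, at the end of this run, some $\ell$ has $Q(\ell)=1$ and $\|\ell\|_\mu^2\le\tau^2/8$. By (E1) and Markov's inequality,
$$\omega(|\ell|\le\tau)\ge3w/4-3\beta\ge w/2.$$

Put $g=Q_\omega(\ell)=w/4$. Points with $|\ell|<1/R$ contribute at most $R^{-2}\le g/4$ to $Q_\omega(\ell)$. By (A.4), points with $|\ell|>R$ contribute at most $Bg^2/R^2\le g/4$. Cauchy–Schwarz and (A.4) now give
$$\omega(1/R\le|\ell|\le R)\ge\frac{(g/2)^2}{Bg^2}=\frac1{4B}.$$
By Theorem 3(i), evaluation at $\ell$ achieves $V\ge2\cdot\frac w2\cdot\frac1{4B}\cdot\frac14=V_0$. This contradicts termination. The theorem follows with $\kappa=\tau^2/8$. □

### A.6 Proof of Theorem 1

Run the algorithm of Theorem 4, and let $Q$ be the common output of its good seeds. As coordinates, take a $Q$-orthonormal basis of the affine functions that are $Q$-orthogonal to the constants. Then
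$$Q(\theta^\top x)=|\theta|^2,\qquad\mathbb E_\mu xx^\top\preceq I,\qquad\operatorname{Cov}\mu\succeq\kappa I.$$
So $\sqrt\kappa\,\ell_j(x)=\theta_j^\top x-t_j$ with $|\theta_j|\le1$. Set
$$\sigma'=\sigma\sqrt\kappa,\quad L=\frac{2k}{\sigma'},\quad\alpha=\frac{\delta^2w^2}{16},\quad\zeta=\frac{w\alpha^2}{48\psi},\quad\eta=\frac\zeta{L^2}.$$

**Step 1: A polynomial for the valley.** Let $G:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[\sigma',\infty)$, with $|G'|\le2/\sigma'$. Put $g(x)=\prod_jG(\theta_j^\top x-t_j)$. Then $|\nabla g|\le L$. At every point that is not exceptional in (A3), $g=\mathbf 1_S$ and $\nabla g=0$.

Let $h_M(z)=\sum_{i=0}^M(z/2K)^{2i}/(2i)!$. We claim that, for some $M$ depending only on $k,\sigma',\zeta,K$, there is a polynomial $p^*$ of degree at most $M$ and coefficient norm at most $d^M$ with
$$(p^*-g)^2+|\nabla p^*-\nabla g|^2\le\frac\zeta k\sum_jh_M(\theta_j^\top x)\quad\text{for all }x.\tag{A.5}$$

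Put $a=1/(4Kk)$. The translates of $G'$ are totally bounded in the norm $\sup_ze^{-a|z|}|\cdot|$. By (F3), a finite family of polynomials approximates all of them within any given $\zeta'\in(0,1)$. Integrate from zero. This gives polynomials $P_t$, with degrees and coefficients bounded uniformly in $t$, such that $P_t-G(\cdot-t)$ and its derivative are at most $(\zeta'/a)e^{a|z|}$ in absolute value.

Write $z_j=\theta_j^\top x$ and take $p^*=\prod_jP_{t_j}(z_j)$. For small $\zeta'$, the product rule and convexity bound the left side of (A.5) by
$$C\zeta'^2e^{2a\sum_j|z_j|}\le\frac\zeta{2k}\sum_j\cosh(z_j/2K).$$
The left side is also bounded by a fixed polynomial in $|z|$. So (A.5) holds for $z$ outside a fixed ball of $\mathbb R^k$, for all large $M$. Inside that ball, $h_M$ increases uniformly to $\cosh(\cdot/2K)$, and (A.5) again holds for large $M$. The coefficient bound follows from $\|\theta_j\|_1\le\sqrt d$ after enlarging $M$.

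**Step 2: The program.** The variables are a pseudo-expectation $\widetilde{\mathbb E}\in\mathcal E_{2M}(Q)$ and a vector-valued polynomial $p$ of degree at most $M$ and coefficient norm at most $d^M$. Define
$$e(u)=\zeta\,\widetilde{\mathbb E}h_M(\ell(u)),\qquad\Delta(u,u')=|p(u)-p(u')|^2+e(u)+e(u').$$
The algorithm solves
$$\text{maximize }\sum_{u,u'\in X}\min\{1,\Delta(u,u')/\alpha\}\quad\text{subject to}\quad\frac1n\sum_{u\in X}\big(|\nabla p(u)|^2-2e(u)\big)_+\le2\zeta.$$
This is an SDP in $\widetilde{\mathbb E}$ and the Gram matrix of the coefficients of $p$. The output is
$$\widehat C_v=\{u:\Delta(u,v)\le\alpha/2\}.$$

Take $p=p^*$, and let $\widetilde{\mathbb E}$ average over the $k$ functions $\theta_j^\top x$. By (A.5), $|\nabla p^*|^2\le2|\nabla g|^2+2e$. Since $2L^2\eta=2\zeta$, this solution is feasible; call it the true solution.

Call a pair $(v,u)\in S\times(X\setminus S)$ *clean* if neither point is exceptional. For a clean pair, (A.5) shows that the true solution has
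$$1=(g(v)-g(u))^2\le3\Delta^*(u,v).\tag{A.6}$$

**Step 3: Few points of the cluster are missed.** For any feasible solution, (E1) gives $\mathbb E_Se\le2\zeta\sum_{i\ge0}4^{-i}\le3\zeta$. The constraint then gives $\mathbb E_S|\nabla p|^2\le8\zeta/w$. By (E3), the average of $\Delta$ over $S\times S$ is at most $24\psi\zeta/w=\alpha^2/2$. So at most $\alpha n^2$ pairs in $S\times S$ have $\Delta>\alpha/2$.

**Step 4: Few other points are included.** Mix the optimal solution with the true one, giving the latter weight $3\alpha$. By (A.6), the objective term of every clean pair becomes $1$. Every other term falls by at most $3\alpha$. By optimality,
$$\sum_{\text{clean pairs}}\big(1-\min\{1,\Delta/\alpha\}\big)\le3\alpha n^2.$$
So at most $6\alpha n^2$ clean pairs have $\Delta\le\alpha/2$. At most $\eta n^2\le\alpha n^2$ pairs in $S\times(X\setminus S)$ are not clean. Together with Step 3, this gives
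$$\sum_{v\in S}|\widehat C_v\triangle S|\le8\alpha n^2\le\delta^2|S|^2/2.$$
Hence at most $\delta|S|/2$ seeds have error above $\delta|S|$. Adding the seeds excluded in Theorem 4 completes the proof. □

### A.7 Proof of Theorem 2

Let $S_i$ be the points drawn from $\mu_i$, and put $\gamma=d\log n/n$. We may assume that $\gamma$ is below any fixed constant, since otherwise the claim is vacuous for large $b$. Put $a=\sigma\sqrt w/16$, and choose $q\ge2$ with
$$\big(1-\tfrac1{2q}\big)(1+a)\ge1+a/2.$$
Except with probability $d^{O(1)}/n$, every $S_i$ has size at least $wn/2$ and satisfies (F4), (E1) up to order $q$, and the event of Theorem 1. Constants $C$ below depend only on $k,w,\sigma$. We choose $\delta$ last.

**Step 1: Initial sets.** The functions $\sigma-\ell_{ij}$, $j\ne i$, verify (A3) for $S_i$ with no exceptions. Compute $\widehat C_v$ for every seed, using size parameter $w/2$.

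Call $v$ *popular* if $|\widehat C_v\triangle\widehat C_u|\le2\delta n$ for more than $\delta n$ seeds $u$. At most $\delta n$ seeds are bad, so the set of every popular seed is within $3\delta n$ of some $S_i$. For $\delta<w/12$, every good seed is popular. A maximal family of such sets with pairwise differences above $6\delta n$ therefore contains exactly one set $\widehat S_i$ for each cluster.

**Step 2: Reducing the error.** Suppose $|\widehat S_i\triangle S_i|\le\epsilon n$ for all $i$, where $\epsilon$ is small. For each pair $i<j$, put $y=1$ on $\widehat S_i$ and $y=-1$ on $\widehat S_j\setminus\widehat S_i$. Run the filter of order $q$ from the indicator of $\widehat S_i\cup\widehat S_j$.

Apply Lemma 4 with $U=S_i\cup S_j$, $\beta=1/2$, and the constant $H$ supplied by (E1). The resulting weights have $\mathcal L\le2\epsilon$ and $Q_\omega\succeq Q_U/2$. By (A.4) and Hölder's inequality,
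$$Q_\omega\preceq Q_U+(2\epsilon)^{1-1/q}B^{1/q}Q_\omega.$$
So $Q_\omega\preceq2Q_U$, and (E1) gives $Q_\omega(\ell_{ij})\le4$.

Let $\widehat\ell_{ij}=-\widehat\ell_{ji}$ minimize
$$\frac1n\sum_u\omega_u\big(\sigma-y_u\ell(u)\big)_+\quad\text{subject to}\quad Q_\omega(\ell)\le4.$$
Only wrongly labeled points contribute to the loss of $\ell_{ij}$. By (A.4) and Hölder's inequality, that loss is at most $C\epsilon^{1-1/(2q)}$. Accounting for lost weight and wrong labels, at most $C\epsilon^{1-1/(2q)}n$ points of $S_i$ have $\widehat\ell_{ij}\le\sigma/2$. The same holds with $i$ and $j$ exchanged. By (F4), the function $F(z)=\mu_i(\widehat\ell_{ij}\le z)$ satisfies
$$F(\sigma/2)\le C(\epsilon+\gamma)^{1-1/(2q)}.$$

Also $\|\widehat\ell_{ij}\|_{\mu_i}^2\le(8/w)Q_\omega(\widehat\ell_{ij})\le32/w$, so $F(8/\sqrt w)\ge1/2$. The function $F$ is log-concave, and $\sigma/2=a\cdot8/\sqrt w$. Hence $F(\sigma/2)\ge F(0)^{1-a}2^{-a}$, which gives $F(0)\le2F(\sigma/2)^{1+a}$.

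The disjoint polyhedra $\mathcal K_i=\bigcap_{j\ne i}\{\widehat\ell_{ij}>0\}$ therefore satisfy
$$\mu_i(\mathcal K_i^c)\le C(\epsilon+\gamma)^{1+a/2}.\tag{A.7}$$
Replace $\widehat S_i$ by $\mathcal K_i\cap X$. By (F4), the new error is at most $C(\epsilon+\gamma)^{1+a/2}+C\gamma$. For small $\delta$ and $\gamma$, this is at most $\epsilon/2+C'\gamma$ in every round. After $\lceil\log_2n\rceil$ rounds, $\epsilon\le C\gamma$. One more round gives (A.7) with right side $C\gamma^{1+a/2}$.

**Step 3: Exact labels.** Split the sample into halves and run Steps 1 and 2 on each. Label each half with the polyhedra learned from the other. By independence, the probability of any error is at most $Cn\gamma^{1+a/2}\le d^bn^{-a/4}$. The two families of polyhedra agree, up to relabeling, on all but an $O(\gamma)$ fraction of the first half. So their labels can be matched by largest overlap. □

### A.8 Proof of Theorem 5

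Let $\varphi$ be the standard normal density, let $v(z)=(1-z^2)_+^3$, and let $m=\lfloor c_0\sigma^{-1/12}\rfloor\ge2$ for a small constant $c_0$. Sup norms below are taken on $[-1,1]$.

**Step 1: Matching moments.** Let $p$ have degree at most $m$. By Markov's inequality $\|p'\|_\infty\le m^2\|p\|_\infty$, we have $|p|\ge\|p\|_\infty/2$ on an interval of length $1/(2m^2)$. Hence $\|p\|_\infty^2\le Cm^8\int p^2v$. Since $\sigma m^8$ is small, the same bound holds, with $2C$, for the integral over $\{|z|>\sigma\}$.

Let $p_0$ be the unique polynomial of degree at most $m$ such that
$$\int_{|z|>\sigma}p_0\,p\,v=\int_{-\sigma}^\sigma p\,\varphi\quad\text{whenever }\deg p\le m.$$
It is even. Taking $p=p_0$ gives $\|p_0\|_\infty\le Cm^8\sigma$, so $\|p_0v\|_{C^2}\le Cm^{12}\sigma$. For small $c_0$, the function $\varphi+p_0v$ is therefore positive, log-concave, and at most $2\varphi$.

The density $A=(\varphi+p_0v)\mathbf 1\{|z|>\sigma\}$ matches the first $m$ moments of $\varphi$. For a unit vector $\theta$, let $\mathbb P_\theta$ have density $L_\theta(x)=(A/\varphi)(\theta^\top x)$ relative to the standard Gaussian. Its two halves satisfy (A4) with $\ell_{12}(x)=\theta^\top x$.

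**Step 2: Counting directions.** Choose $\exp(\Omega(\sqrt d))$ unit vectors with pairwise inner products at most $d^{-1/4}$ in absolute value. Since $|L_\theta-1|\le1$, Hermite expansion gives
$$|\langle L_\theta-1,L_{\theta'}-1\rangle|\le d^{-(m+1)/4}\quad(\theta\ne\theta'),$$
where the inner product is Gaussian.

Put $t=2d^{-(m+1)/8}$. Suppose the mean of a query differs from its Gaussian mean by more than $t$ for $J$ of the directions. Summing the functions $L_\theta-1$ with suitable signs and using Cauchy–Schwarz gives $J^2t^2\le J+J^2t^2/4$. So $J\le2/t^2$.

The functions $\operatorname{sign}(\theta^\top x)L_\theta$ have mean zero, norm at most $2$, and pairwise inner products at most $4d^{-1/4}$ in absolute value. By the same argument, for large $d$ a fixed classifier has error at most $1/4$ for at most $32$ directions.

Now answer every query with its Gaussian mean. For each value of the algorithm's randomness, all but $2t^{-2}\exp(d^{1/3})+32$ directions make every answer valid and the output unsuccessful. The exceptions are a vanishing fraction of the directions. Averaging over the randomness proves the theorem. □
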